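\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\clip}{\operatorname{clip}}

\title{A Short Proof of the Regret Bound for\\
Imitation Learning with Double Exploration}
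\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation Learning with Double Exploration (ILDE), due to Zhao, Yu, Bossens,
Tsang and Gu, combines an adversarial reward, a curiosity reward and an
optimistic bonus. Its main guarantee is a regret of
$\tilde O(H^{8/3}(\dim_T(\cF)\log\cN)^{1/3}T^{2/3}+\epsilon_ET)$ under general
function approximation. We give a short proof of this bound. A pathwise
inequality reduces the regret to two nonnegative estimation errors, which only
need to be small in expectation. One Rademacher estimate and a leave-one-out
argument control both. The proof also accounts for the reuse of each batch by
the reward update, which the original analysis overlooks. The published
statement is false if read literally. We prove it with the same rate, step
sizes, batch schedule and reward estimator, after corrections that we list
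explicitly.
\end{abstract}

\section{Introduction}

In adversarial imitation learning, a policy is trained against a reward that is
in turn trained to tell the learner from the expert. \citet{zhao2025} add two
exploration terms to this game. A curiosity reward favors transitions unlike
the demonstrations, and an optimistic bonus favors transitions unlike the
learner's recent data. For the natural policy gradient version of their
algorithm, ILDE, they state a $T^{2/3}$ regret bound for value classes of
bounded generalized Eluder dimension.

Their proof, the only one we know, uses eleven lemmas. It makes separate
martingale arguments for the critic, the bonus and the reward, and imports two
policy stability results. The arguments for the critic and the reward need an
independence that the algorithm does not have. The reward is updated on the
whole batch, so the regression targets and the importance weights depend on the
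samples at which they are evaluated.

We show that a shorter argument gives the bound without that independence. Our
contributions are the following.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:ilde} we state the guarantee as
Theorem~\ref{thm:main}. Remark~\ref{rem:changes} lists the differences from the
published statement, and Appendix~\ref{app:examples} shows by counterexample
that three of them are forced.
\item In Appendix~\ref{app:proof} we prove the theorem. The estimation errors
are nonnegative and bounded, so we bound their means and introduce the
confidence level once, at the end. The bonus then needs no concentration
inequality, and the reward estimate needs only symmetrization.
\item We treat the critic and the reward estimate with one observation. Within
a phase the logits move by $\eta$ times a sum of at most $m$ action-value
functions, and Rademacher complexity is subadditive. The condition
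$\eta m\le H^{-2}$, which keeps the policy near the sampling policy, therefore
also keeps it in a small class.
\end{itemize}
The only outside results used are the textbook inequalities in
Appendix~\ref{app:aux}.

\section{Related Work}

\textbf{Guarantees for imitation learning.}
The view of imitation as a game solved by no-regret learning goes back to
\citet{syed2007}. We use the split into policy regret and reward regret of
\citet{shani2022}, as do \citet{zhao2025}. Other algorithms have been analyzed
for linear MDPs \citep{viano2024}, for general function approximation
\citep{xu2024}, and for a regularized objective \citep{zhou2026}. The last two
achieve faster rates for their own objectives, with bounds that involve the
covering number of the reward class. None of these works analyzes ILDE.

\textbf{Optimistic policy optimization.}
ILDE is built on Optimistic NPG \citep{liu2023}. Splitting a batch across
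steps, reusing it while $\eta m\le H^{-2}$, and the resulting bound on
likelihood ratios all come from that work. Running exponential weights at every
state is due to \citet{evendar2009}. Our identity \eqref{eq:telescope} is a
form of the performance difference lemma
\citep{kakade2002,cai2020,shani2020}, and the analysis of the reward player is
that of \citet{zinkevich2003}. We reprove the parts we need and claim no
novelty for them.

\textbf{Uniform convergence for softmax policies.}
Covering the policies produced by many softmax updates is a known obstacle;
see the discussion in \citet{viano2024}. That averaging does not increase
Rademacher complexity is the basis of margin bounds for boosting
\citep{koltchinskii2002}, and \citet{london2022} apply it to softmax ensembles
in off-policy learning. We apply the same idea to one phase of ILDE.
Leave-one-out bounds in expectation are also classical \citep{haussler1994}.

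\section{Preliminaries}

The MDP has horizon $H$, state space $\cS$, a finite action set with
$|\cA|\ge2$, kernels $\PP_h$, and initial state $s_1$. Write $z=(s,a)$. For a
reward $g=(g_h)_{h\le H}$ and a trajectory $\tau$, let
$g(\tau)=\sum_hg_h(z_h)$ and $J(\pi,g)=\EE_\pi[g(\tau)]$. For a policy $\pi$
and a function $f(s,a)$, let $(\pi_hf)(s)=\sum_a\pi_h(a|s)f(s,a)$. All suprema
are assumed measurable.

The class $\cR$ consists of rewards $r:\cS\times\cA\to[-1,1]$ and is closed
under negation. The demonstrations of the expert $\pi^E$ are fixed throughout,
and $\hat J^E(r)$ is the average of $r(\tau)$ over them. They determine the
weighted curiosity reward $c_h$, written $\lambda\mathcal L_{\tau^E,h}$ by
\citet{zhao2025}. We use only that $c$ is a fixed, known function. We assume
the normalization $|r+c_h|\le1$ for $r\in\cR$, which any bounded curiosity
reward satisfies after $\cR$ and $c$ are divided by a common constant.

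The loss of a policy against a reward is
\[
\ell(\pi,r)=J(\pi^E,r)-J(\pi,r+c).
\]
Let $\pi^*$ minimize $\sup_r\ell(\pi,r)$, and let $\ell^*$ be the minimum. If
episode $t$ uses the randomized policy $\pi^{(t)}$, whose loss is averaged over
its randomization, then
\begin{equation}\label{eq:regret}
\Reg(T)=\sup_{r\in\cR}\sum_{t=1}^T\ell(\pi^{(t)},r)-T\ell^*.
\end{equation}

\section{Imitation Learning with Double Exploration}\label{sec:ilde}

\subsection{Algorithm}

ILDE uses a parametrization $\cR=\{r_\theta:\theta\in\Theta\}$ and classes
$\cF_h$ of functions $\cS\times\cA\to[-H,H]$. It starts from the uniform policy
$\pi^1$ and any $\theta^1\in\Theta$, and runs $K$ iterations in phases of
length $m$. Write $r^k=r_{\theta^k}$.

\textbf{Data collection.}
At the first iteration $k$ of a phase, draw $k'$ uniformly from
$\{\max(1,k-m+1),\dots,k\}$. Collect a batch $\cD$ of $N$ independent
trajectories from $\nu=\pi^{k'}$, and split it by index into folds
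$\cD_1,\dots,\cD_H$ of size $n=N/H$. The total number of episodes is $T=KN/m$.
If $z^1,\dots,z^n$ are the step-$h$ pairs of $\cD_h$, the bonus is
$b_h(z)=\beta D_h(z;z^1,\dots,z^n)$, where
\begin{equation}\label{eq:D}
D_h^2(z;z^1,\dots,z^n)=\sup_{f,f'\in\cF_h}
\frac{(f(z)-f'(z))^2}{\sum_{i=1}^n(f(z^i)-f'(z^i))^2+H^2}.
\end{equation}

\textbf{Policy optimization module.}
In iteration $k$, set $V^k_{H+1}=0$. For $h=H,\dots,1$, let $\hat f^k_h$
minimize $\sum_{\tau\in\cD_h}(f(z_h)-V^k_{h+1}(s_{h+1}))^2$ over $f\in\cF_h$,
and set
\begin{equation}\label{eq:Q}
Q^k_h=\clip_{H-h+1}\big(\hat f^k_h+r^k+c_h+b_h\big),\qquad
V^k_h=\pi^k_hQ^k_h,
\end{equation}
where $\clip_M$ is the projection onto $[-M,M]$. Then update
$\pi^{k+1}_h(a|s)\propto\pi^k_h(a|s)e^{\eta Q^k_h(s,a)}$.

\textbf{Imitation reward module.}
With the weights $W^k(\tau)=\prod_h\pi^k_h(a_h|s_h)/\nu_h(a_h|s_h)$, let
\[
\hat J^k(r)=\frac1N\sum_{\tau\in\cD}W^k(\tau)r(\tau),\qquad
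\hat L^k(\theta)=\hat J^E(r_\theta)-\hat J^k(r_\theta).
\]
The update is
$\theta^{k+1}=\operatorname{proj}_\Theta(\theta^k+\eta_\theta\nabla\hat L^k(\theta^k))$.

\begin{assumption}[Reward parametrization]\label{ass:reward}
The set $\Theta\subset\mathbb R^d$ is closed and convex with diameter $O(1)$,
and $\|\nabla_\theta r_\theta(z)\|_2=O(1)$. For every batch of state-action
sequences, $\hat L^k$ is concave.
\end{assumption}

\begin{assumption}[Demonstrations]\label{ass:demo}
For every $r\in\cR$, $|\hat J^E(r)-J(\pi^E,r)|\le\epsilon_E$.
\end{assumption}

\subsection{Theoretical Analysis}

\begin{assumption}[Realizability]\label{ass:real}
For every $h$ and every $V:\cS\to[-H,H]$, the function $\PP_hV$ lies in $\cF_h$.
\end{assumption}

\begin{definition}[Complexity measures]
The generalized Eluder dimension \citep{agarwal2023}, in the unweighted form
used by \citet{zhao2025}, is
\[
\dim_T(\cF_h)=\sup_{z^1,\dots,z^T}\sum_{i=1}^T
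\min\{1,D_h^2(z^i;z^1,\dots,z^{i-1})\},
\]
and $\dim_T(\cF)$ is its average over $h$. Let $\cN$ be such that every
$\cF_h$ contains a $1/N$-cover of itself in the supremum norm with at most
$\cN$ elements. For a class $\cG$ of real functions and independent uniform
signs $\sigma_i$, let
\[
\Rad(\cG)=\sup_{x_1,\dots,x_N}\ \sup_{\|w\|_2\le1}\
\EE_\sigma\sup_{g\in\cG}\sum_{i=1}^N\sigma_iw_ig(x_i).
\]
Finally, put $B=H\sqrt{\log\cN}+\Rad(\cR)$.
\end{definition}

We use the parameters of \citet{zhao2025}:
\begin{equation}\label{eq:params}
\begin{gathered}
K=\Big(\frac{T}{H^2\dim_T(\cF)\log\cN}\Big)^{2/3},\qquad
N=\frac{KH\dim_T(\cF)\log\cN}{\sqrt{\log|\cA|}},\\
\eta=\frac{\sqrt{\log|\cA|}}{H\sqrt K},\qquad
m=\frac{\sqrt K}{H\sqrt{\log|\cA|}},\qquad
\eta_\theta\asymp\frac1{H\sqrt K}.
\end{gathered}
\end{equation}
They are rounded within constant factors so that $m$, $K/m$ and $N/H$ are
positive integers, $N\ge2$, and $\eta m\le H^{-2}$. (If the formula gives
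$m<1$, the bound below follows from $\Reg(T)\le2HT$.) The symbol $\lesssim$
hides absolute constants and the two constants of Assumption~\ref{ass:reward}.

\begin{theorem}[Regret of ILDE]\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Under
Assumptions~\ref{ass:reward}--\ref{ass:real}, run ILDE with the parameters
\eqref{eq:params} and any $\beta\ge C_0B$. For every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
\Reg(T)\lesssim
\Big(\frac{\beta\sqrt{\log|\cA|}}{H\sqrt{\log\cN}}+\log\frac1\delta\Big)
H^{8/3}\big(\dim_T(\cF)\log\cN\big)^{1/3}T^{2/3}+\epsilon_ET.
\]
In particular, suppose that $\hat L^k$ is also convex for every batch, with $d$
arbitrary, or that $d\lesssim H^2\log\cN$. Then $\beta$ can be taken to be a
constant multiple of the original radius
$(8H^2\log(H\cN/\delta)+4+H^2)^{1/2}$, and
\begin{equation}\label{eq:main}
\Reg(T)\le\tilde O\Big(H^{8/3}\big(\dim_T(\cF)\log\cN\big)^{1/3}T^{2/3}
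+\epsilon_ET\Big).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the published statement]\label{rem:changes}
The bound \eqref{eq:main} is that of \citet[Section 4.2]{zhao2025}. Three
corrections are forced, since the regret can be linear without any one of them
(Appendix~\ref{app:examples}).
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The baseline in \eqref{eq:regret} is $\ell^*$. The published definition
subtracts $\ell(\pi^*,r)$ inside the supremum, but the decomposition in the
published proof bounds \eqref{eq:regret}. The two agree when $c=0$.
\item The published assumption makes $\hat L^k$ convex, whereas the published
proof uses concavity. If concavity is added to that assumption,
\eqref{eq:main} holds in every dimension. If it replaces convexity, the theorem
gives \eqref{eq:main} with the first term multiplied by
$1+\sqrt{d/(H^2\log\cN)}$; see Lemma~\ref{lem:kappa}.
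\item The total reward $r+c$ must be bounded consistently with the clipping.
\end{enumerate}
We also change two constants in the algorithm. The bonus radius is larger by a
constant factor. The clipping level is $H-h+1$ instead of $H$, because with
level $H$ the optimism inequality $Q_h\ge r+c_h+\PP_hV_{h+1}$, which both
proofs use, fails when $V_{h+1}=H$ and $r+c_h>0$.

The remaining conventions follow the published proof. The loss of an episode is
averaged over $k'$, the regularizer in \eqref{eq:D} is its $\gamma=H^2$, each
trajectory has its own importance weight, and $\eta_\theta$ has the exact order
shown. The published pseudocode can also be read as passing $r^{k+1}$ to the
critic. This adds only $O(H\sqrt K)$ in Lemma~\ref{lem:path}, because
$\|r^{k+1}-r^k\|_\infty\lesssim K^{-1/2}$.
\end{remark}

\section{Conclusion}

The regret bound of ILDE follows from a pathwise inequality and bounds on two
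expected errors. Reusing a batch is harmless because the policy moves within a
class of small Rademacher complexity.

\noindent\textbf{Limitations.}
We prove the corrected statement, since the literal one is false. We do not
show that the new clipping level or the larger radius is necessary. For a loss
that is concave but not affine, with $d\gg H^2\log\cN$, we do not obtain a
bound free of $d$. The published argument does not establish one either,
because of the dependence described in the introduction. Full-batch gradient
methods can overfit in high dimension \citep{amir2021}, and we do not know
whether such a bound holds.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Consider an iteration $k$ whose batch was drawn from $\nu=\pi^{k'}$. Unrolling
the policy update gives $\pi^k_h(a|s)=\nu_h(a|s)e^{\psi_h(s,a)}$, where
\begin{equation}\label{eq:unroll}
u_h=\eta\sum_{j=k'}^{k-1}Q^j_h,\quad
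\psi_h=u_h-\log(\nu_he^{u_h}),\quad
V^k_h=\nu_h(e^{\psi_h}Q^k_h),\quad
W^k=e^{\sum_h\psi_h(z_h)}.
\end{equation}
Since $k-k'\le2m$ and $\eta m\le H^{-2}$,
\begin{equation}\label{eq:ratio}
|u_h|\le2/H,\qquad|\psi_h|\le4/H,\qquad W^k\le e^4.
\end{equation}
Let $\Delta^k_h=Q^k_h-(r^k+c_h+\PP_hV^k_{h+1})$, so that $|\Delta^k_h|\le2H$.
The two estimation errors are
\[
X_k=\big[J(\pi^k,\Delta^k)-J(\pi^*,\Delta^k)\big]_+,\qquad
Y_k=\sup_{r\in\cR}\big|\hat J^k(r)-J(\pi^k,r)\big|.
\]
They satisfy $0\le X_k\le4H^2$ and $0\le Y_k\le(e^4+1)H$.

\begin{lemma}[Pathwise bound]\label{lem:path}
On every run of the algorithm,
\[
\sup_{r\in\cR}\sum_{k=1}^K\ell(\pi^k,r)-K\ell^*
\lesssim H^2\sqrt{K\log|\cA|}+K\epsilon_E+\sum_{k=1}^K(X_k+Y_k).
\]
\end{lemma}

\begin{proof}
For any policy $\pi$, telescoping along a trajectory gives
\begin{equation}\label{eq:telescope}
J(\pi,r^k+c+\Delta^k)=V^k_1(s_1)+J(\pi,Q^k-V^k),
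\end{equation}
and the last term vanishes for $\pi=\pi^k$. Subtracting the cases $\pi^*$ and
$\pi^k$, we obtain
\[
\ell(\pi^k,r^k)-\ell^*\le\ell(\pi^k,r^k)-\ell(\pi^*,r^k)
\le J(\pi^*,Q^k-V^k)+X_k.
\]
By Hoeffding's lemma,
$\log(\pi^{k+1}_h/\pi^k_h)\ge\eta(Q^k_h-V^k_h)-\eta^2H^2/2$ pointwise. The left
side sums over $k$ to at most $\log|\cA|$. Hence
\[
\sum_kJ(\pi^*,Q^k-V^k)\le\frac{H\log|\cA|}\eta+\frac{\eta H^3K}2
\lesssim H^2\sqrt{K\log|\cA|}.
\]

It remains to replace $r^k$ by an arbitrary $r_\theta$. By
Assumption~\ref{ass:demo},
\[
\ell(\pi^k,r_\theta)-\ell(\pi^k,r^k)
\le\hat L^k(\theta)-\hat L^k(\theta^k)+2\epsilon_E+2Y_k.
\]
The gradient $G_k=\nabla\hat L^k(\theta^k)$ has norm $O(H)$ by
\eqref{eq:ratio}. Concavity and the projection step give
\[
\hat L^k(\theta)-\hat L^k(\theta^k)\le\langle G_k,\theta-\theta^k\rangle
\le\frac{\|\theta^k-\theta\|^2-\|\theta^{k+1}-\theta\|^2}{2\eta_\theta}
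+\frac{\eta_\theta}2\|G_k\|^2,
\]
and the right side sums to $O(H\sqrt K)$.
\end{proof}

For the next three lemmas, fix $k$ and condition on everything that precedes
the collection of its batch, including $k'$. Put
$\alpha=\beta\sqrt{\dim_T(\cF)/n}$. By Assumption~\ref{ass:real}, $\cF_h$
contains every constant in $[-H,H]$. Therefore $\cN\ge HN$ and
$\dim_T(\cF)\ge1$, and so $\alpha\ge B/\sqrt N\gtrsim H/\sqrt N$.

\begin{lemma}[Mean bonus]\label{lem:bonus}
Let $\Gamma(\tau)=\sum_h[b_h(z_h)+(\nu_hb_h)(s_h)]$. If $\tau$ is a member of
the batch, or a fresh trajectory from $\nu$, then
$\EE\,\Gamma(\tau)\le4H\alpha$.
\end{lemma}

\begin{proof}
Let $z^1,\dots,z^n$ be independent with the step-$h$ law of $\nu$. Adding data
can only decrease $D_h$, so $q_i=\EE D_h^2(z^i;z^1,\dots,z^{i-1})$ is
nonincreasing. As $D_h^2\le4$, we get
$nq_n\le\sum_iq_i\le4\dim_T(\cF_h)$.

The step-$h$ pair of $\tau$ has this same law and is independent of at least
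$n-1$ trajectories of $\cD_h$. This stays true if its action is redrawn from
$\nu_h$. So both $b_h(z_h)$ and $(\nu_hb_h)(s_h)$ have mean at most
$\beta\sqrt{q_n}$. Sum over $h$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Complexity of a phase]\label{lem:class}
Fix arbitrary functions $b=(b_h)$ as bonuses. For the iterations $j\le k$ of
the current phase, let $\hat f^j_h\in\cF_h$ and $r^j\in\cR$ vary freely in the
formula \eqref{eq:Q} for $Q^j_h$. Let $\cV_h(b_h)$ and $\cW(b)$ be the classes
of functions $V^k_h$ and $W^k$ that \eqref{eq:unroll} then produces. With
absolute constants,
\[
\Rad(\cV_h(b_h))\lesssim B,\qquad\Rad(\cW(b))\lesssim B/H.
\]
\end{lemma}

\begin{proof}
Write $\Rad(g)$ for the complexity of the class over which $g$ ranges. The
bounds \eqref{eq:ratio} hold throughout these classes, so $\exp$ and $\log$ are
applied only where they are $O(1)$-Lipschitz. The rules of
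Lemma~\ref{lem:rules} give, in turn,
\begin{align*}
\Rad(Q^j_h)&\le\Rad(\cF_h)+\Rad(\cR)\lesssim B,\\
\Rad(\psi_h)&\lesssim\Rad(u_h)\lesssim\eta mB\le B/H^2,\\
\Rad(V^k_h)&\lesssim H\Rad(\psi_h)+\Rad(Q^k_h)\lesssim B,\\
\Rad(W^k)&\lesssim\textstyle\sum_h\Rad(\psi_h)\lesssim B/H.
\end{align*}
In the second line, terms of $u_h$ from the previous phase are fixed and
contribute nothing.
\end{proof}

\begin{lemma}[Mean errors]\label{lem:errors}
We have $\EE X_k\lesssim H\alpha$ and $\EE Y_k\lesssim H\alpha$.
\end{lemma}

\begin{proof}
\emph{The critic.} Fix $h$, and let $(z^i,y^i)_{i\le n}$ be the step-$h$ pairs
and next states of $\cD_h$. Condition further on the $z^i$ and on the other
folds. The states $y^i\sim\PP_h(\cdot|z^i)$ are then independent, and
$V=V^k_{h+1}$ lies in the fixed class $\cV_{h+1}(b_{h+1})$, read as $\{0\}$ if
$h=H$. Set
\[
\xi_i=V(y^i)-\PP_hV(z^i),\qquad g_i=\hat f^k_h(z^i)-\PP_hV(z^i).
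\]
There are at most $\cN^2$ vectors $w=(f(z^i)-f'(z^i))_i$ with $f,f'$ in the
cover of $\cF_h$. Apply Lemma~\ref{lem:dev} to each with $t=3\log\cN$. With
probability at least $1-1/\cN$, all of them satisfy
$\langle w,\xi\rangle\le CB\|w\|_2$, where $C$ is absolute.

Since $\PP_hV\in\cF_h$, one such $w$ has $\|g-w\|_\infty\le2/N$. Thus
$\|w\|_2\le\|g\|_2+2$ and $\langle g-w,\xi\rangle\le4$. Optimality of
$\hat f^k_h$ gives $\|g-\xi\|_2\le\|\xi\|_2$, so
\[
\|g\|_2^2\le2\langle g,\xi\rangle\le2CB(\|g\|_2+2)+8.
\]
For $C_0$ large enough this implies $\|g\|_2^2+H^2\le\beta^2$. By
\eqref{eq:D}, $|\hat f^k_h-\PP_hV|\le b_h$ everywhere. The function
$r^k+c_h+\PP_hV$ takes values in the clipping interval of \eqref{eq:Q}, so
$0\le\Delta^k_h\le2b_h$.

This holds for all $h$ except with probability $H/\cN\le1/N$. When it holds,
$X_k\le2J(\pi^k,b)\le2e^4J(\nu,b)$ by \eqref{eq:ratio}. Lemma~\ref{lem:bonus}
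now gives $\EE X_k\le8e^4H\alpha+4H^2/N\lesssim H\alpha$.

\emph{The reward estimate.} Let $W^\circ\in\cW(0)$ be the weight obtained from
the actual $\hat f^j_h$ and $r^j$ with the bonuses of this phase set to zero.
This changes $u_h$ by at most $\eta mb_h\le b_h/H^2$. By \eqref{eq:unroll} and
\eqref{eq:ratio}, it changes $\psi_h$ by at most $(b_h+e^4\nu_hb_h)/H^2$.
Hence
\[
|W^k(\tau)r(\tau)-W^\circ(\tau)r(\tau)|\le e^8\,\Gamma(\tau)/H
\qquad\text{for all }r\in\cR.
\]
Let $\hat\EE$ denote the batch average. Since $J(\pi^k,r)=\EE_\nu[W^kr]$,
\[
Y_k\le\sup_{W\in\cW(0),\,r\in\cR}(\hat\EE-\EE_\nu)[Wr]
+\frac{e^8}H\big(\hat\EE\,\Gamma+\EE_\nu\Gamma\big),
\]
where the symmetry of $\cR$ removes the absolute value. The class of products
$W(\tau)r(\tau)$ in the supremum does not depend on the batch. Its complexity
is $\lesssim H\Rad(\cW(0))+H\Rad(\cR)\lesssim HB$ by Lemmas~\ref{lem:rules}
and~\ref{lem:class}. Lemma~\ref{lem:dev} with $w_i=1/N$ and
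Lemma~\ref{lem:bonus} give
$\EE Y_k\lesssim HB/\sqrt N+\alpha\lesssim H\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_p$ be the sum of $X_k+Y_k$ over phase $p$. Then $0\le S_p\le M$ for a
deterministic $M\asymp mH^2$. By Lemma~\ref{lem:errors}, its mean given the
earlier phases is at most a deterministic $\mu\lesssim mH\alpha$. Since
$e^x\le1+2x$ on $[0,1]$, conditioning phase by phase gives
$\EE\exp(\sum_pS_p/M)\le\exp(2K\mu/(mM))$. By Markov's inequality, with
probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\sum_{k=1}^K(X_k+Y_k)\lesssim KH\alpha+mH^2\log(1/\delta).
\end{equation}

After averaging over $k'$, the episodes put weight $N$ on $\pi^1$ and weight
$N/m=T/K$ on each of $\pi^2,\dots,\pi^{K-m+1}$. Moving a total weight of less
than $N$ makes this uniform over $\pi^1,\dots,\pi^K$, and changes the
cumulative loss by at most $2HN=2HmT/K$. Lemma~\ref{lem:path} and
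\eqref{eq:tail} therefore give
\[
\frac{\Reg(T)}T\lesssim H^2\sqrt{\frac{\log|\cA|}K}+H\alpha
+\frac{mH^2}K\log\frac e\delta+\epsilon_E.
\]
By \eqref{eq:params},
\[
\alpha\asymp\frac{\beta(\log|\cA|)^{1/4}}{\sqrt{K\log\cN}},\qquad
\frac{mH^2}K\lesssim\frac H{\sqrt K},\qquad
\frac{TH^2}{\sqrt K}\asymp H^{8/3}\big(\dim_T(\cF)\log\cN\big)^{1/3}T^{2/3}.
\]
This proves the first claim. In both cases of the second claim,
Lemma~\ref{lem:kappa} gives $B\lesssim H\sqrt{\log\cN}$, and \eqref{eq:main}
follows.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

The named inequalities below are in \citet[Chapters 2, 6, 11 and 13]{blm2013}.
Hoeffding's lemma states that
$\log\EE e^{\eta Z}\le\eta\EE Z+\eta^2M^2/2$ when $|Z|\le M$. Sums and
products of function classes are taken elementwise.

\begin{lemma}[Rules for Rademacher complexity]\label{lem:rules}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
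\item A single function has complexity $0$, and
$\Rad(\cG+\cG')\le\Rad(\cG)+\Rad(\cG')$. Composing with a fixed map of the
argument, or averaging over a fixed Markov kernel, does not increase $\Rad$.
\item If $\phi$ is $L$-Lipschitz on an interval containing the values of $\cG$,
then $\Rad(\phi\circ\cG)\le L\Rad(\cG)$.
\item If $\cG$ and $\cG'$ are bounded by $M$ and $M'$, then
$\Rad(\cG\cG')\le2M'\Rad(\cG)+2M\Rad(\cG')$.
\item $\Rad(\cF_h)\le H\sqrt{2\log\cN}+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition and Jensen's inequality. Part (b) is the
contraction principle, applied to the maps $y\mapsto w_i\phi(y/w_i)$ for
$w_i\ne0$. For (c), scale to $M=M'=1$, write $4gg'=(g+g')^2-(g-g')^2$, and use
(a) and (b). For (d), the maximum of $\cN$ centered $H$-sub-Gaussian variables
has mean at most $H\sqrt{2\log\cN}$, and passing to the cover costs at most
$\|w\|_1/N\le1$.
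\end{proof}

\begin{lemma}[Symmetrization and McDiarmid's inequality]\label{lem:dev}
Let $x_1,\dots,x_q$ be independent with $q\le N$. Fix $w\in\mathbb R^q$ and a
class $\cG$ bounded by $M$, and let
$Z=\sup_{g\in\cG}\sum_iw_i(g(x_i)-\EE g(x_i))$. Then
$\EE Z\le2\|w\|_2\Rad(\cG)$. For $t>0$, with probability at least $1-e^{-t}$,
\[
Z\le\|w\|_2\big(2\Rad(\cG)+M\sqrt{2t}\big).
\]
\end{lemma}

\begin{lemma}[Complexity of the reward class]\label{lem:kappa}
Under Assumption~\ref{ass:reward}, $\Rad(\cR)\lesssim\sqrt d$. If $\hat L^k$ is
also convex for every batch, then $\Rad(\cR)\lesssim1$.
\end{lemma}

\begin{proof}
The centered process $\theta\mapsto\sum_i\sigma_iw_ir_\theta(z^i)$ has
$O(\|\theta-\theta'\|_2)$-sub-Gaussian increments. Dudley's inequality bounds
its expected supremum by a constant times the integral over $x$ of the square
root of the logarithm of the $x$-covering number of $\Theta$. This integral is
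$O(\sqrt d)$.

If $\hat L^1$ is both convex and concave, it is affine. On the batch whose
pairs all equal $z$, it is $\hat J^E(r_\theta)-Hr_\theta(z)$. Comparing $z$
with a fixed $z^0$ gives
$r_\theta(z)=r_\theta(z^0)+v(z)+\langle\phi(z),\theta-\theta^1\rangle$ with
$\|\phi(z)\|_2\lesssim1$. The expected supremum is then
$\lesssim\EE|\sum_i\sigma_iw_i|+\EE\|\sum_i\sigma_iw_i\phi(z^i)\|_2\lesssim1$.
\end{proof}

\section{Counterexamples to the Literal Statement}\label{app:examples}

Take $H=1$, so that the two clipping rules coincide. Let $\cA=\{0,1\}$, with
both actions leading to the same terminal state. The expert plays $0$, so
$\epsilon_E=0$. Let $\cF_1$ consist of the constants in $[-1,1]$. Then
$\dim_T(\cF)$ and $\log\cN$ are $O(\log T)$, $\hat f^k_1=0$, and both actions
receive the same bonus. Any $c\ge0$ arises as the prediction error of a
suitable one-element class of transition models. Let $\Theta=[-1,1]$, and
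identify a policy with its probability $p$ of playing $1$.

\textbf{(i) The baseline.}
Let $r_\theta(a)=\theta a/4$, $c(a)=(1/4+1/K)a$ with $K\ge2$, and
$\theta^1=-1$. Then $\ell(p,r_\theta)=-p\,((1+\theta)/4+1/K)$, and the unique
minimax policy is $p^*=1$. The reward gradient is never positive, so
$\theta^k=-1$ for all $k$. The two action values differ by at most $1/K$, so
the log-odds of action $1$ never exceed $\eta\le1$, and $p^k<3/4$. Hence
$\ell(p^k,r_1)-\ell(p^*,r_1)\ge1/8$ for every $k$. With $\ell(\pi^*,r)$ inside
the supremum, the regret is at least $T/8$.

\textbf{(ii) Convexity without concavity.}
Let $c=0$, $r_\theta(a)=(1-2\theta^2)a$ and $\theta^1=0$. The class is
symmetric and $\hat L^k$ is convex. Its gradient at $0$ vanishes, so
$\theta^k=0$ and $p^k\ge1/2$ for all $k$. Since $\ell(p,r_1)=p$ and
$\ell^*=0$, the regret is at least $T/2$.

\textbf{(iii) An unnormalized curiosity reward.}
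Let $c\equiv3$ and $r_\theta(a)=\theta a$. Both action values are always
clipped to $1$, so $p^k=1/2$ for all $k$, and the regret is $T/2$.

\end{document}
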